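\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, bm, fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
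\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bGam}{\bm{\Gamma}}\newcommand{\bDel}{\bm{\Delta}}\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bzero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Linear Encoder-Decoders Beyond Squared Error:\\ A Dichotomy for Schatten Norms and Spectral Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimation tasks ask for the best rank-constrained linear map from observations to unknowns. This problem is solved when the error is measured in the Frobenius or the spectral norm, but its complexity in the nuclear norm and the other Schatten norms has remained open. In this work, we settle the question by completing the square in the matrix-valued Bayes risk. We consider every risk $\tr\varphi(\bR)$, where $\bR$ is the second moment of the error and $\varphi$ is a smooth function with $\varphi'>0$. If $1/\varphi'$ is a polynomial of degree at most two, we give the optimal map in closed form. For every other $\varphi$, we prove that the optimal risk per dimension is NP-hard to approximate within some constant, even for well-conditioned data. Consequently, unless $\mathrm{P}=\mathrm{NP}$, reduced-rank regression and generalized rank-constrained matrix approximation have no polynomial-time approximation scheme in the Schatten $p$-norm for any $p\notin\{2,\infty\}$. For reduced-rank regression, we also give closed-form maps that are within a small constant factor of optimal.
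\end{abstract}

\section{Introduction}\label{intro}
Throughout the sciences, high-dimensional measurements are compressed to a few linear features, from which a quantity of interest is then estimated. The same task is called reduced-rank regression in statistics, reduced-rank filtering in signal processing, and a linear encoder-decoder in machine learning. Which features are best depends on how the error is scored. The mean squared error adds up the principal variances of the error. The nuclear norm adds up the principal standard deviations, and so gives less weight to a few poorly predicted directions. Higher Schatten norms emphasize those directions.

For the mean squared error, DeLise, Loh, Patel, Teague, Arnold, and Chung \cite{delise} give a unified solution. They factor the possibly singular second moment of the observations, complete the square in the Bayes risk, and truncate a singular value decomposition (SVD). For plain low-rank approximation, the truncated SVD is optimal in every unitarily invariant norm, so one might hope that a suitably modified truncation handles the other norms here too. Such a modification is known for the spectral norm. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for any other Schatten norm.

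\paragraph{Contributions.} We carry out the argument of \cite{delise} on the whole error matrix rather than on its trace, and use it to classify all smooth risks $\tr\varphi(\bR)$ with $\varphi'>0$.
\begin{itemize}
\item If $1/\varphi'$ is a polynomial of degree at most two, one truncated SVD gives an optimal map (Theorem~\ref{th:closed}). The formula contains the known trace and determinant solutions.
\item In all other cases, approximating the optimal risk per dimension within some constant is NP-hard (Theorem~\ref{th:hard}). This has two main consequences, assuming $\mathrm{P}\neq\mathrm{NP}$.
\begin{itemize}
\item The Frobenius and spectral norms are the only Schatten norms in which reduced-rank regression has a polynomial-time approximation scheme (Theorem~\ref{th:schatten}).
\item Among Kiefer's criteria with finite exponent, only A-, D-, and T-optimal compression have such a scheme (Remark~\ref{rem:kiefer}).
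\end{itemize}
\item The squared-error solution is within the sharp factor $2^{|1/2-1/p|}$ of optimal in the Schatten $p$-norm. For $p\ge2$, a reweighted truncation comes arbitrarily close to the factor $2^{1/p}$ (Theorem~\ref{th:approx}).
\end{itemize}

Section~\ref{background} reviews earlier work, and Section~\ref{methods} sets up the risks and the tools we need. Section~\ref{theory} contains the results and their proofs. Section~\ref{examples} works through two small examples, and Section~\ref{conclusion} discusses what remains open.

\section{Background}\label{background}
The problems in this paper are instances of the generalized rank-constrained matrix approximation problem
\begin{equation}\label{eq:general}
\min_{\rank(\bW)\le r}\ \|\bM-\bB\bW\bC\|,
\end{equation}
where $\bM$, $\bB$, and $\bC$ are given. When $\bB$ and $\bC$ are identity matrices, Eckart and Young \cite{eckart} and Mirsky \cite{mirsky} solve it for all unitarily invariant norms at once. For general $\bB$ and $\bC$, the Frobenius case was solved by Sondermann \cite{sondermann} and by Friedland and Torokhti \cite{friedland}; see also \cite{lilim}. This solution underlies the optimal maps of \cite{delise}.

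Sou and Rantzer \cite{sou} solved the spectral norm case, and Kacham and Woodruff \cite{kacham} gave fast algorithms for its one-sided version. In that version, Boutsidis \cite{boutsidis} showed that the Frobenius solution is a $\sqrt2$-approximation. The work closest to our question is that of Wang, Li, and Lim \cite{wll}. They show that the minimizer of \eqref{eq:general} depends on the norm, so that Mirsky's theorem has no analogue, and they state that they neither have nor expect closed forms beyond the Frobenius norm. They instead propose an iterative method for Schatten norms and a range of constraints. Dependence on the norm does not by itself make a problem hard, as the spectral norm shows. Our results imply that under the rank constraint no method, iterative or not, reaches every fixed relative accuracy in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

The statistical form of the question is older. In his study of principal components of instrumental variables, Rao \cite{rao} considered both the trace and the Frobenius norm of the residual covariance, and gave the solution for the trace. The second criterion is our case $p=4$. The trace, weighted trace, and determinant criteria lead to eigenvalue problems \cite{izenman,hua,giraldi}. Kiefer's family \cite{kiefer} interpolates between the trace, the determinant, and the largest eigenvalue.

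Low-rank approximation is known to be NP-hard in several norms that are not unitarily invariant, such as weighted Frobenius norms \cite{gillis1} and the entrywise $\ell_1$-norm \cite{gillis2}. General quadratic optimization over the Grassmannian is also NP-hard \cite{lai}. These problems offer a preferred basis or an arbitrary quadratic form in which to encode a graph, whereas our objective depends only on eigenvalues. We borrow two ideas to overcome this. One is to apply Kazhdan's property (T) to the conjugation action on matrices, as in the dimension expanders of Lubotzky and Zelmanov \cite{lubotzky}. The other is to create interactions at second order in a perturbation, as in the Hamiltonian gadgets of Kempe, Kitaev, and Regev \cite{kempe}.

\section{Methods}\label{methods}
This section defines the risks, reduces their minimization to a search over orthogonal projectors, and collects the results that we cite.

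\subsection{Encoder-Decoder Architectures}
Let $X\in\R^n$ and $Y\in\R^m$ be random vectors with finite second moments $\bGam_X=\E[XX^\top]$, $\bGam_Y=\E[YY^\top]$, and $\bGam_{XY}=\E[XY^\top]$. A linear encoder-decoder with latent dimension $r$ estimates $X$ by $\bA Y$, where $\bA\in\R^{n\times m}$ is the product of an $n\times r$ decoder and an $r\times m$ encoder. Equivalently, $\rank(\bA)\le r$, and we call such a map \emph{feasible}.

We allow $\bGam_Y$ to be singular. Let $k=\rank(\bGam_Y)$ and assume $1\le r\le k$, since a larger $r$ imposes no further freedom. Following \cite{delise}, factor $\bGam_Y=\bL_Y\bL_Y^\top$ with $\bL_Y\in\R^{m\times k}$ and set
\[
\bC=\bGam_{XY}\bL_Y^{\dagger\,\top}\in\R^{n\times k}
\quad\text{and}\quad
\bDel=\bGam_X-\bC\bC^\top,
\]
where $\dagger$ denotes the Moore--Penrose pseudoinverse. Note that $\bL_Y^\dagger\bL_Y=\bI_k$.

\subsection{A Bayes Risk Approach}
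\begin{definition}[Spectral Risk]
A \emph{loss} is a function $\varphi\in C^4(0,\infty)$ with $\varphi'>0$, and we write $\psi=1/\varphi'$. The \emph{error matrix} and the \emph{spectral risk} of $\bA$ are
\[
\bR(\bA)=\E\big[(\bA Y-X)(\bA Y-X)^\top\big]
\quad\text{and}\quad
\rho_\varphi(\bA)=\tr\varphi(\bR(\bA)).
\]
The least risk of a feasible map is denoted $\rho_\varphi^*$.
\end{definition}

The choice $\varphi(x)=x$ gives the mean squared error. For a general loss we assume $\bDel\succ\bzero$, which by the next lemma ensures that the risk is defined. The lemma is the matrix form of the computation in \cite[proof of Theorem 4]{delise}.

\begin{lemma}[Completing the Square]\label{lem:square}
We have $\bDel\succeq\bzero$ and
\begin{equation}\label{eq:square}
\bR(\bA)=\bDel+(\bA\bL_Y-\bC)(\bA\bL_Y-\bC)^\top .
\end{equation}
If $\bP$ is an orthogonal projector of rank $r$ on $\R^k$, then the feasible map $\bC\bP\bL_Y^\dagger$ has error matrix
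\[
\bR_{\bP}=\bDel+\bC(\bI-\bP)\bC^\top=\bGam_X-\bC\bP\bC^\top .
\]
Every feasible $\bA$ satisfies $\bR(\bA)\succeq\bR_{\bP}$ for some such $\bP$. Hence $\rho_\varphi^*=\min_{\bP}\tr\varphi(\bR_{\bP})$.
\end{lemma}

\begin{proof}
The vector $Z=\bL_Y^\dagger Y$ satisfies $\E[ZZ^\top]=\bI_k$ and $\E[XZ^\top]=\bC$. Also $Y=\bL_YZ$ almost surely, because $Y$ lies in the range of $\bGam_Y$ almost surely. The residual $X-\bC Z$ has second moment $\bDel$, and $\E[(X-\bC Z)Z^\top]=\bzero$. Writing $\bA Y-X=(\bA\bL_Y-\bC)Z-(X-\bC Z)$ gives \eqref{eq:square}, and the formula for $\bR_{\bP}$ follows.

Given a feasible $\bA$, choose $\bP$ whose range contains the row space of $\bA\bL_Y$. The last term of \eqref{eq:square} then dominates $(\bA\bL_Y-\bC)(\bI-\bP)(\bA\bL_Y-\bC)^\top=\bC(\bI-\bP)\bC^\top$. Finally, ordered eigenvalues are monotone in the semidefinite order, and $\varphi$ is increasing.
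\end{proof}

\subsection{Notation and Preliminaries}
We write $(\bM)_r$ for a rank-$r$ truncated SVD, $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms, and $\|\bM\|_{S_p}=(\sum_i\sigma_i(\bM)^p)^{1/p}$ for the Schatten $p$-norm. The commutator is $[\bM,\bN]=\bM\bN-\bN\bM$. The divided difference of a function $g$ is $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$. Besides Weyl's inequalities and the Poincar\'e separation theorem, we use the following standard facts \cite{bhatia,mccarthy}.
\begin{itemize}
\item (L\"owner--Heinz.) If $\bM\succeq\bN\succeq\bzero$ and $q\ge1$, then $\bM^{1/q}\succeq\bN^{1/q}$.
\item (McCarthy, Minkowski.) If $\bM,\bN\succeq\bzero$ and $q\ge1$, then
\begin{equation}\label{eq:mccarthy}
\big(\|\bM\|_{S_q}^q+\|\bN\|_{S_q}^q\big)^{1/q}\le\|\bM+\bN\|_{S_q}\le\|\bM\|_{S_q}+\|\bN\|_{S_q}.
\end{equation}
Both inequalities are reversed for $0<q\le1$.
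\item (Daleckii--Krein.) For $g\in C^2$ and symmetric $\bM$ and $\bE$, the function $s\mapsto\tr g(\bM+s\bE)$ has first derivative $\tr(g'(\bM+s\bE)\bE)$ and second derivative $\sum_{i,j}g'[\lambda_i,\lambda_j]\widetilde E_{ij}^2$. Here the $\lambda_i$ are the eigenvalues of $\bM+s\bE$, and $\widetilde\bE$ is $\bE$ written in a corresponding orthonormal eigenbasis.
\end{itemize}

We will need a Taylor expansion whose remainder per dimension is uniform in the dimension.

\begin{lemma}[Uniform Expansion]\label{lem:taylor}
Let $g$ be $C^2$ near a compact interval $\mathcal I$. If $\bM=\diag(x_1,\dots,x_n)$ and the symmetric matrix $\bM+\bE$ have spectra in $\mathcal I$, then
\[
\tr g(\bM+\bE)=\tr g(\bM)+\tr(g'(\bM)\bE)+\tfrac12\sum_{i,j}g'[x_i,x_j]E_{ij}^2+n\cdot o(\|\bE\|_2^2)
\]
as $\|\bE\|_2\to0$, at a rate that depends only on $g$ and $\mathcal I$.
\end{lemma}

\begin{proof}
The remainder is linear in $g$. By the Daleckii--Krein formula, its absolute value is at most $\|g''\|_\infty\|\bE\|_\F^2\le n\|g''\|_\infty\|\bE\|_2^2$, with the supremum taken over $\mathcal I$. For a polynomial $g_0$, the remainder consists of traces of products with at least three factors $\bE$, so it is $O(n\|\bE\|_2^3)$ with a constant depending only on $g_0$ and $\mathcal I$. Choose $g_0$ with $\|g''-g_0''\|_\infty$ arbitrarily small, and apply the first bound to $g-g_0$.
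\end{proof}

Our hardness proof rests on two published theorems.

\begin{theorem}[Bounded-Degree Max-Cut \cite{berman}]\label{th:maxcut}
There is a constant $\theta>0$ for which the following is NP-hard. Given an integer $b$ and a graph with $\nu$ vertices and maximum degree three, distinguish $\mc\ge b$ from $\mc\le b-\theta\nu$, where $\mc$ is the largest number of edges in a cut.
\end{theorem}

For $a\neq a'$ in $\{1,2,3\}$, let $e_{aa'}(y)$ be the $3\times3$ identity matrix with $y$ placed in position $(a,a')$. The group $\mathrm{EL}_3(\mathbb Z[x])$ is generated by all $e_{aa'}(y)$ with $y\in\mathbb Z[x]$. By the commutator relations between these matrices, it is already generated by the twelve matrices $e_{aa'}(1)$ and $e_{aa'}(x)$, which we call $g_1,\dots,g_{12}$.

\begin{theorem}[Property (T), Shalom and Vaserstein; see {\cite[Theorem 1.1]{ershov}}]\label{th:T}
The group $\mathrm{EL}_3(\mathbb Z[x])$ has property (T). In particular, there is a constant $\kappa>0$ such that, for every finite-dimensional orthogonal representation $\pi$ and every vector $\mathbf u$,
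\[
\|\mathbf u-\bar{\mathbf u}\|\le\kappa^{-1}\max_{1\le j\le12}\|\pi(g_j)\mathbf u-\mathbf u\|,
\]
where $\bar{\mathbf u}$ is the orthogonal projection of $\mathbf u$ onto the invariant vectors.
\end{theorem}

\section{Theoretical Results}\label{theory}
We first treat the losses with $\psi'''\equiv0$, then all remaining losses, and finally the consequences for data matrices.

\subsection{Risks with a Closed-Form Solution}
\paragraph{General Problem Formulation.} By Lemma~\ref{lem:square}, we must minimize $\tr\varphi(\bGam_X-\bC\bP\bC^\top)$ over orthogonal projectors of rank $r$. When $\psi$ is quadratic, this becomes an eigenvalue problem after both second moments are reweighted.

\begin{theorem}[Optimal Map for Quadratic $\psi$]\label{th:closed}
Let $\varphi$ be a loss with $\psi(x)=\alpha+\beta x+\gamma x^2$, and let $\bDel\succ\bzero$. Set $c=\gamma\|\bGam_X\|_2$ and
\[
\bN=\bI_k+\bC^\top(c\bI-\gamma\bGam_X)\,\psi(\bGam_X)^{-1}\bC .
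\]
Let the columns of $\widehat\bV\in\R^{k\times r}$ be $r$ leading right singular vectors of $\psi(\bGam_X)^{-1/2}\bC\bN^{-1/2}$, and let $\widehat\bP$ be the orthogonal projector onto the range of $\bN^{-1/2}\widehat\bV$. Then
\[
\widehat\bA=\bC\widehat\bP\bL_Y^\dagger
\]
minimizes $\rho_\varphi(\bA)$ subject to $\rank(\bA)\le r$.
\end{theorem}

Since $\psi>0$ on $(0,\infty)$, we have $\gamma\ge0$ and hence $\bN\succeq\bI_k$. Several special cases are worth noting before the proof.
\begin{itemize}
\item For $\varphi(x)=x$ we recover the map $\widehat\bA=(\bGam_{XY}\bL_Y^{\dagger\,\top})_r\bL_Y^\dagger$ of \cite{delise}.
\item For $\varphi(x)=\log x$ we recover the classical solution by canonical correlations \cite{hua}.
\item The case $\gamma>0$ includes $\varphi(x)=-1/x$, $\varphi(x)=\arctan x$, and $\varphi(x)=\log\frac{x+a}{x+b}$ with $0\le a<b$.
\end{itemize}

\begin{proof}
Let $\bB=\bC^\top\psi(\bGam_X)^{-1}\bC$, and let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_k\ge0$ be the eigenvalues of $\bN^{-1/2}\bB\bN^{-1/2}$. We may assume $\widehat\lambda_1>0$, since otherwise $\bC=\bzero$ and every projector is optimal.

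Fix $\bP=\bU\bU^\top$ with $\bU^\top\bU=\bI_r$. Put $\bG=\bC\bU$, $\bB_{\bU}=\bU^\top\bB\bU$, and $\bN_{\bU}=\bU^\top\bN\bU$, and let $\lambda_1\ge\dots\ge\lambda_r\ge0$ be the eigenvalues of $\bN_{\bU}^{-1}\bB_{\bU}$. By Poincar\'e separation,
\begin{equation}\label{eq:poincare}
\lambda_i\le\widehat\lambda_i\quad(1\le i\le r),\qquad\text{with equality for all $i$ when }\bP=\widehat\bP .
\end{equation}
For $s\ge0$ define
\[
\bT_s=\bI_r+s\bB_{\bU}
\quad\text{and}\quad
\bR_s=\bGam_X-\bG\bT_s^{-1}\bG^\top .
\]
Then $\bR_0=\bR_{\bP}$ and $\bDel\preceq\bR_s\preceq\bGam_X$, so the spectrum of $\bR_s$ lies in $\mathcal I=[\lambda_{\min}(\bDel),\|\bGam_X\|_2]$. As $s\to\infty$, the matrix $\bT_s^{-1}$ tends to the projector onto $\ker\bB_{\bU}=\ker\bG$, and so $\bR_s\to\bGam_X$.

Write $u_i=1+(s-c)\lambda_i$ and $\chi_i(s)=u_i^2-\beta\lambda_iu_i+\alpha\gamma\lambda_i^2$. We claim that
\begin{align}
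\det\psi(\bR_s)\,(\det\bT_s)^2&=\det\psi(\bGam_X)\,(\det\bN_{\bU})^2\prod_{i=1}^r\chi_i(s),\label{eq:det}\\
\tr\Big(\psi(\bR_s)^{-1}\frac{d\bR_s}{ds}\Big)&=\sum_{i=1}^r\frac{\lambda_i^2}{\chi_i(s)}.\label{eq:deriv}
\end{align}
Suppose first that $\gamma\ne0$ and that $\psi$ has distinct roots $z,z'\in\mathbb C\setminus\mathcal I$. From $1/(x-z)=(\gamma x-\gamma z')/\psi(x)$ we get
\[
\bT_s-\bG^\top(\bGam_X-z\bI)^{-1}\bG=\bN_{\bU}+(s-c+\gamma z')\bB_{\bU}.
\]
The matrix determinant lemma now gives
\[
\det(\bR_s-z\bI)\det\bT_s=\det(\bGam_X-z\bI)\det\bN_{\bU}\prod_{i=1}^r(u_i+\gamma z'\lambda_i),
\]
and the same identity holds with $z$ and $z'$ exchanged. Since $(u_i+\gamma z\lambda_i)(u_i+\gamma z'\lambda_i)=\chi_i(s)$, multiplying the two identities yields \eqref{eq:det}. Subtracting their logarithmic derivatives in $s$ and dividing by $\gamma(z-z')$ yields \eqref{eq:deriv}.

For general $\psi$, perturb $(\alpha,\beta,\gamma)$ into the case just treated while holding $c$ fixed. Small perturbations keep $\psi>0$ on $\mathcal I$ and $\bN\succ\bzero$, which is all that the computation used. Thus \eqref{eq:det} holds by continuity. It shows that $\chi_i(s)\neq0$, so \eqref{eq:deriv} holds by continuity as well.

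Each $\chi_i$ is positive for large $s$ and never vanishes, so it is positive on $[0,\infty)$. The left side of \eqref{eq:deriv} is the derivative of $\tr\varphi(\bR_s)$. Integrating, with the substitution $y=1/\lambda_i+s-c$ when $\lambda_i>0$, we obtain
\begin{equation}\label{eq:gain}
\tr\varphi(\bR_{\bP})=\tr\varphi(\bGam_X)-\sum_{i=1}^rh(\lambda_i),
\qquad
h(\lambda)=\int_{1/\lambda-c}^\infty\frac{dy}{y^2-\beta y+\alpha\gamma},\quad h(0)=0 .
\end{equation}
Positivity of $\chi_1$ for $\bP=\widehat\bP$ shows that the integrand is positive for all $y\ge1/\widehat\lambda_1-c$. Hence $h$ is increasing on $[0,\widehat\lambda_1]$. The theorem follows from \eqref{eq:poincare}, \eqref{eq:gain}, and Lemma~\ref{lem:square}.
\end{proof}

\subsection{Risks That Are Hard to Approximate}
\paragraph{General Problem Formulation.} Now fix a loss that Theorem~\ref{th:closed} does not cover. It suffices to consider the Gaussian model
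\begin{equation}\label{eq:model}
X=\bC Y+\bK Y',\qquad r=n/2,
\end{equation}
where $Y$ and $Y'$ are independent standard normal vectors in $\R^n$ and $\bK$ is diagonal. Here $\bL_Y=\bI$, $\bDel=\bK^2$, and the input is the pair $(\bC,\bK)$.

\begin{theorem}[Hardness for All Other Losses]\label{th:hard}
Let $\varphi$ be a loss and suppose that $\psi'''(x_0)\ne0$ for some $x_0>0$. There is a constant $\delta>0$ such that it is NP-hard to estimate $\rho_\varphi^*$ within $\delta n$, and NP-hard to find a feasible $\bA$ with $\rho_\varphi(\bA)\le\rho_\varphi^*+\delta n$. This holds even for instances \eqref{eq:model} in which the entries of $\bC$ and $\bK$ come from a fixed finite set of rationals and
\begin{equation}\label{eq:cond}
\tfrac12x_0\bI\preceq\bDel\preceq\bGam_X\preceq2x_0\bI .
\end{equation}
\end{theorem}

The proof passes through three problems. The spectral norms of all matrices stay bounded independently of the graph, which is what preserves a constant gap.
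\begin{itemize}
\item We encode Max-Cut in a quadratic cost on $26$ matrix variables. Property (T) forces these variables to be nearly diagonal (Lemmas~\ref{lem:diag} and~\ref{lem:cut}).
\item We merge the variables into one reflection $\bS$ and show that minimizing $\|\bD\bS-\tau\bS\bD-\bW\|_\F$ is hard for each sign $\tau=\pm1$ (Lemma~\ref{lem:refl}).
\item We realize this objective as the second-order term of the risk, where $\tau$ is the sign of $\psi'''(x_0)$ (Lemma~\ref{lem:real}).
\end{itemize}

\paragraph{Encoding a Graph.} Take a graph of maximum degree three on the vertices $\{1,\dots,\nu\}$, and set
\[
\omega=48-8\,\mc/\nu .
\]
Choose a prime $\ell\in[\nu,2\nu]$, and let $\Pi$ be the set of $\ell^2+\ell+1$ points of the projective plane over $\mathbb F_\ell$. Let $\Omega=\{1,\dots,\nu\}\times\Pi$ and $N=\#\Omega=O(\nu^3)$. For a matrix of any size we write $|\bM|=\|\bM\|_\F/\sqrt N$. We call $\bZ\in\R^{N\times N}$ a \emph{labeling} if $\bZ=\diag(\mathbf z)\otimes\bI$ with $\mathbf z\in[-1,1]^\nu$.

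The group $\mathrm{EL}_3(\mathbb Z[x])$ acts on $\Omega$ by $g\cdot(v,\xi)=(v,g(v)\xi)$, where $g(v)\in\mathrm{SL}_3(\mathbb F_\ell)$ is $g$ evaluated at $x=v$ modulo $\ell$. Let $\bU_1,\dots,\bU_{12}$ be the permutation matrices of the generators. They commute with every labeling, and an approximate converse holds.

\begin{lemma}[Forcing a Labeling]\label{lem:diag}
For each $\bM\in\R^{N\times N}$ with $\|\bM\|_2\le1$ there is a labeling $\bZ$ with
\[
|\bM-\bZ|\le\kappa^{-1}\max_j\big|[\bM,\bU_j]\big|+2/\nu .
\]
\end{lemma}

\begin{proof}
Let the group act on $\R^{N\times N}$ by conjugation. Theorem~\ref{th:T} gives $|\bM-\bar\bM|\le\kappa^{-1}\max_j|[\bM,\bU_j]|$. The projection $\bar\bM$ is the average of the conjugates of $\bM$ over a finite permutation group. Hence $\|\bar\bM\|_2\le1$, and the entries of $\bar\bM$ are constant on the orbits of $\Omega\times\Omega$.

Distinct vertices $v,v'$ are distinct modulo $\ell$, so evaluation at $(v,v')$ maps $\mathbb Z[x]$ onto $\mathbb F_\ell\times\mathbb F_\ell$. Elementary matrices generate $\mathrm{SL}_3(\mathbb F_\ell)$, so $g\mapsto(g(v),g(v'))$ maps onto $\mathrm{SL}_3(\mathbb F_\ell)^2$. The $(v,v')$ block of $\bar\bM$ is therefore constant. Since $\mathrm{SL}_3(\mathbb F_\ell)$ is doubly transitive on $\Pi$, each $(v,v)$ block is a combination of $\bI$ and $\mathbf 1\mathbf 1^\top$. Thus
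\[
\bar\bM=\diag(\mathbf z)\otimes\bI+\bM'\otimes\mathbf 1\mathbf 1^\top
\]
for some $\mathbf z\in\R^\nu$ and $\bM'\in\R^{\nu\times\nu}$. Each nonzero $\mathbf e_v\otimes\mathbf y$ with $\mathbf y\perp\mathbf 1$ is an eigenvector of $\bar\bM$ with eigenvalue $z_v$, so $\bZ=\diag(\mathbf z)\otimes\bI$ is a labeling. The difference $\bar\bM-\bZ$ has rank at most $\nu$ and spectral norm at most $2$. Hence $|\bar\bM-\bZ|\le2\sqrt{\nu/N}\le2/\nu$.
\end{proof}

Next, split the edges greedily into five matchings and append seven empty ones. For $1\le j\le12$, let $\bV_j$ be the permutation matrix that exchanges $(v,\xi)$ and $(v',\xi)$ whenever $vv'$ is in the $j$th matching, and fixes all other points. For a labeling $\bZ$, the parallelogram law gives
\begin{equation}\label{eq:cut}
\sum_{j=1}^{12}|\bZ\bV_j+\bV_j\bZ|^2=48|\bZ|^2-\frac2\nu\sum_{\text{edges }vv'}(z_v-z_{v'})^2\ \ge\ 48|\bZ|^2-\frac{8\,\mc}{\nu}.
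\end{equation}
The inequality holds because a convex function on $[-1,1]^\nu$ is maximized at a vertex of the cube. If $\mathbf z\in\{\pm1\}^\nu$ is a maximum cut, then both sides equal $\omega$.

For a weight $w\ge1$, let $\bW_0$ be the skew-symmetric matrix with $26\times26$ blocks of size $N$ whose diagonal blocks vanish and whose nonzero blocks above the diagonal are
\[
\bW_{a,a+1}=w\bI\quad(1\le a\le25),\qquad
\bW_{1,2j+1}=\bV_j,\qquad
\bW_{1,2j+2}=w\bU_j\quad(1\le j\le12).
\]
For a block-diagonal matrix $\bO=\diag(\bO_1,\dots,\bO_{26})$, define
\[
\cost(\bO)=\tfrac12|\bO\bW_0+\bW_0\bO^\top|^2=\sum_{a<a'}|\bO_a\bW_{aa'}+\bW_{aa'}\bO_{a'}^\top|^2 .
\]

\begin{lemma}[The Cost Measures the Cut]\label{lem:cut}
There is a diagonal matrix $\bS_0$ with entries $\pm1$ on the diagonal, trace zero, and $\cost(\bS_0)=\omega$. Moreover, there is an absolute constant $c_1$ such that every block-diagonal $\bO$ with $\|\bO\|_2\le1$ satisfies
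\[
\cost(\bO)\ge\omega-48\big(1-|\bO_1|^2\big)-c_1\big(w^{-2}+\nu^{-1}\big).
\]
\end{lemma}

\begin{proof}
We have $\cost(\bO)=w^2e^2+\sum_j|\bO_1\bV_j+\bV_j\bO_{2j+1}^\top|^2$, where $e\ge0$ is given by
\[
e^2=\sum_{a=1}^{25}|\bO_a+\bO_{a+1}^\top|^2+\sum_{j=1}^{12}|\bO_1\bU_j+\bU_j\bO_{2j+2}^\top|^2 .
\]
For the first claim, take $\bS_0=\diag(\bZ,-\bZ,\dots,\bZ,-\bZ)$ with $\bZ$ the labeling of a maximum cut. Then $e=0$, and the cost is $\omega$ by \eqref{eq:cut}.

For the second claim, put $\widetilde\bO_a=\bO_a$ for odd $a$ and $\widetilde\bO_a=-\bO_a^\top$ for even $a$. Then $|\widetilde\bO_a-\widetilde\bO_{a+1}|=|\bO_a+\bO_{a+1}^\top|$, so Cauchy--Schwarz gives $|\widetilde\bO_a-\bO_1|\le5e$ for all $a$. Since $|\bO_1\bU_j-\bU_j\widetilde\bO_{2j+2}|\le e$, it follows that $|[\bO_1,\bU_j]|\le6e$. By Lemma~\ref{lem:diag}, there is a labeling $\bZ$ such that
\[
|\bO_a-\bZ|=|\bO_a^\top-\bZ|\le d:=(5+6/\kappa)e+2/\nu\qquad\text{for all odd }a .
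\]
In the norm $|\cdot|$, the matrices $\bO_1\bV_j+\bV_j\bO_{2j+1}^\top$ and $\bZ\bV_j+\bV_j\bZ$ have size at most $2$ and distance at most $2d$. Their squared norms thus differ by at most $8d$. Similarly, $|\bZ|^2\ge|\bO_1|^2-2d$. With \eqref{eq:cut} this gives
\[
\cost(\bO)\ge w^2e^2+48|\bO_1|^2-8\,\mc/\nu-192d .
\]
The claim follows from $w^2e^2-192(5+6/\kappa)e\ge-96^2(5+6/\kappa)^2w^{-2}$.
\end{proof}

\paragraph{Passing to a Single Reflection.} Let $\bD_0=\diag(\bI_N,2\bI_N,\dots,26\bI_N)$ and $\Lambda\ge1$. Depending on a sign $\tau$, define
\begin{align*}
\tau=+1:&\qquad n=26N,\quad\bD=\Lambda\bD_0,\quad\bW=\bW_0;\\
\tau=-1:&\qquad n=52N,\quad
\bD=\Lambda\begin{bmatrix}\bD_0&\bzero\\\bzero&-\bD_0\end{bmatrix},\quad
\bW=\begin{bmatrix}\bzero&\bW_0\\-\bW_0&\bzero\end{bmatrix}.
\end{align*}
In both cases $\bD=\diag(d_1,\dots,d_n)$, the diagonal of $\bW$ vanishes, and $\bW^\top=-\tau\bW$. Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with $\bS^2=\bI$ and $\tr\bS=0$. These are exactly the matrices $\bI-2\bP$ with $\bP$ an orthogonal projector of rank $n/2$. Define
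\[
f(\bS)=\tfrac1n\|\bD\bS-\tau\bS\bD-\bW\|_\F^2 .
\]
Below, the constant in $O_w(\cdot)$ depends only on $w$, and matrix error terms are measured in the spectral norm.

\begin{lemma}[Reflection Problem]\label{lem:refl}
For each sign $\tau$,
\[
\Big|\min_{\bS\in\mathcal S}f(\bS)-\frac{\omega}{52}\Big|\le c_1\big(w^{-2}+\nu^{-1}\big)+O_w(\Lambda^{-1}).
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $\tau=+1$ and take $\bS_0$ from Lemma~\ref{lem:cut}. The matrix $\bM=\frac14[\bW_0,\bS_0]$ is symmetric with zero diagonal blocks. Define $\bT$ blockwise by $\bT_{aa}=\bzero$ and $\bT_{aa'}=\bM_{aa'}/(a-a')$. Then $\bT$ is skew-symmetric, $\|\bT\|_2=O_w(1)$, and $[\bD_0,\bT]=\bM$. Consider
\[
\bS=e^{\bT/\Lambda}\bS_0e^{-\bT/\Lambda}=\bS_0+\Lambda^{-1}[\bT,\bS_0]+O_w(\Lambda^{-2}),
\]
which belongs to $\mathcal S$. Because $\bD_0$ commutes with $\bS_0$,
\[
[\bD,\bS]=[\bM,\bS_0]+O_w(\Lambda^{-1})=\tfrac12(\bW_0-\bS_0\bW_0\bS_0)+O_w(\Lambda^{-1}).
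\]
Therefore
\[
f(\bS)=\tfrac1{4n}\|\bW_0+\bS_0\bW_0\bS_0\|_\F^2+O_w(\Lambda^{-1})=\tfrac1{52}\cost(\bS_0)+O_w(\Lambda^{-1}).
\]
For $\tau=-1$, the reflection $\left[\begin{smallmatrix}\bzero&\bS\\\bS&\bzero\end{smallmatrix}\right]$ attains the same value. Indeed, its residual has zero diagonal blocks and off-diagonal blocks $\pm([\Lambda\bD_0,\bS]-\bW_0)$.

\emph{Lower bound.} Let $\bS\in\mathcal S$. Since $\omega/52<1$, we may assume $f(\bS)\le1$. The matrix $\bE=\bD\bS-\tau\bS\bD$ satisfies $\bS\bE+\tau\bE\bS=\bzero$. Hence $\bS\bW+\tau\bW\bS=\bS(\bW-\bE)+\tau(\bW-\bE)\bS$, and as $\bS$ is orthogonal,
\begin{equation}\label{eq:lower}
f(\bS)\ge\tfrac1{4n}\|\bS\bW+\tau\bW\bS\|_\F^2 .
\end{equation}
The assumption $f(\bS)\le1$ gives $\|\bE\|_\F=O_w(\sqrt n)$. We have $E_{ij}=(d_i-\tau d_j)S_{ij}$, and $d_i-\tau d_j$ is an integer multiple of $\Lambda$. Let $\bS'$ be obtained from $\bS$ by zeroing the entries with $d_i\ne\tau d_j$. Then $\|\bS-\bS'\|_\F=O_w(\sqrt n/\Lambda)$, so replacing $\bS$ by $\bS'$ changes the right side of \eqref{eq:lower} by $O_w(\Lambda^{-1})$. Moreover,
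\[
\bS'=\bO=\bO^\top\quad(\tau=+1)
\qquad\text{or}\qquad
\bS'=\begin{bmatrix}\bzero&\bO\\\bO^\top&\bzero\end{bmatrix}\quad(\tau=-1),
\]
where $\bO$ is block diagonal. Its blocks are submatrices of $\bS$, so $\|\bO\|_2\le1$. The first $N$ rows of $\bS$ are unit vectors, so $1-|\bO_1|^2\le|\bS-\bS'|^2=O_w(\Lambda^{-2})$.

For $\tau=-1$, the matrix $\bS'\bW-\bW\bS'$ is block diagonal with blocks $-(\bO\bW_0+\bW_0\bO^\top)$ and $\bO^\top\bW_0+\bW_0\bO$. For both signs we therefore find
\[
\tfrac1{4n}\|\bS'\bW+\tau\bW\bS'\|_\F^2=\tfrac1{104}\big(\cost(\bO)+\cost(\bO^\top)\big).
\]
Applying Lemma~\ref{lem:cut} to $\bO$ and $\bO^\top$ completes the proof.
\end{proof}

\paragraph{Realizing the Objective as a Risk.} We now choose a weak signal $\bC$ for which all encoders are equally good to first order. The second-order term then decides between them.

\begin{lemma}[Realization]\label{lem:real}
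Let $\tau$ be the sign of $\psi'''(x_0)$, and fix $w$, $\Lambda$, and $\varepsilon>0$. There are constants $c_2\in\R$ and $c_3>0$ and a finite set of rationals, none depending on the graph, with the following property. From the graph one can compute in polynomial time an instance \eqref{eq:model} with entries in this set that satisfies \eqref{eq:cond} and
\[
\Big|\tfrac1n\tr\varphi(\bR_{\bP})-c_2-c_3f(\bI-2\bP)\Big|\le c_3\varepsilon
\]
for every orthogonal projector $\bP$ of rank $n/2$.
\end{lemma}

\begin{proof}
For small $\eta,t>0$, set $\mu=\eta^2|\psi'''(x_0)|/96$ and $\bH_1=\bD\bW+\bW^\top\bD$, and define
\[
\bDel=x_0\bI+\eta\bD,\qquad
\bH=\tfrac14\psi'(\bDel)-2\mu\bH_1,\qquad
\bC=\sqrt t\,\psi(\bDel)^{1/2}(\bI+t\bH),\qquad
\bK=\bDel^{1/2}.
\]
The spectral norms of $\bD$, $\bW$, and $\bH$ are bounded independently of the graph. Hence all error terms below are uniform in the graph and in $\bP$. For small $\eta$ and $t$, both $\bDel$ and $\bGam_X=\bDel+\bC\bC^\top$ are within $x_0/4$ of $x_0\bI$.

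Write $x_i=x_0+\eta d_i$, $\bS=\bI-2\bP$, and $\bQ=\bI-\bP=\frac12(\bI+\bS)$. Then $\bR_{\bP}=\bDel+\bE$ with
\[
\bE=t\,\psi(\bDel)^{1/2}\big(\bQ+t(\bH\bQ+\bQ\bH)+t^2\bH\bQ\bH\big)\psi(\bDel)^{1/2}.
\]
We have $\varphi'(x)\psi(x)=1$ and $\varphi'[x,y]\,\psi(x)\psi(y)=-\psi[x,y]$. For fixed $\eta$ and $t\to0$, Lemma~\ref{lem:taylor} thus gives
\begin{equation}\label{eq:expand}
\tr\varphi(\bR_{\bP})=\tr\varphi(\bDel)+\frac{tn}2+t^2F(\bQ)+n\cdot o(t^2),
\qquad
F(\bQ)=2\tr(\bH\bQ)-\tfrac12\sum_{i,j}\psi[x_i,x_j]Q_{ij}^2 .
\end{equation}
The error formula for the trapezoidal rule, applied to $\psi'$, states that
\[
\psi[x,y]=\tfrac12\big(\psi'(x)+\psi'(y)\big)-\tfrac1{12}\psi'''(\zeta)(x-y)^2
\]
for some $\zeta$ between $x$ and $y$. Since $\bQ$ is an orthogonal projector, $\sum_jQ_{ij}^2=Q_{ii}$. Also $\sum_{i,j}(d_i-d_j)^2Q_{ij}^2=\frac14\|[\bD,\bS]\|_\F^2$ and $\tr\bH_1=0$. By continuity of $\psi'''$, as $\eta\to0$,
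\begin{align}
F(\bQ)&=2\tr(\bH\bQ)-\tfrac12\tr(\psi'(\bDel)\bQ)+\tfrac1{96}\eta^2\psi'''(x_0)\|[\bD,\bS]\|_\F^2+n\cdot o(\eta^2)\notag\\
&=\mu\big(\tau\|[\bD,\bS]\|_\F^2-2\tr(\bH_1\bS)\big)+n\cdot o(\eta^2).\label{eq:F}
\end{align}
On the other hand, $\|\bD\bS\mp\bS\bD\|_\F^2=2\tr\bD^2\mp2\tr(\bD\bS\bD\bS)$, and $\bW^\top=-\tau\bW$ gives $\tr(\bW^\top(\bD\bS-\tau\bS\bD))=\tr(\bH_1\bS)$. Hence
\begin{equation}\label{eq:f}
nf(\bS)=\tau\|[\bD,\bS]\|_\F^2-2\tr(\bH_1\bS)+2(1-\tau)\tr\bD^2+\|\bW\|_\F^2 .
\end{equation}
Set
\[
c_3=\mu t^2
\quad\text{and}\quad
c_2=\frac1n\tr\varphi(\bDel)+\frac t2-\frac{c_3}n\big(2(1-\tau)\tr\bD^2+\|\bW\|_\F^2\big).
\]
Choose $\eta$ so that the error in \eqref{eq:F} is at most $n\mu\varepsilon/3$, and then $t$ so that the error in \eqref{eq:expand} is at most $nc_3\varepsilon/3$. Combining \eqref{eq:expand}--\eqref{eq:f} gives the claimed estimate with $2\varepsilon/3$ in place of $\varepsilon$.

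Every $N\times N$ block of $\bD$, $\bW$, $\bH_1=\bD\bW-\tau\bW\bD$, $\bC$, and $\bK$ is a scalar times $\bI$, $\bU_j$, $\bU_j^\top$, or $\bV_j$. These finitely many scalars do not depend on the graph, and so neither does $c_2$. Replace the nonzero scalars in $\bC$ and $\bK$ by nearby rationals. This changes $\bR_{\bP}$ by an arbitrarily small amount in the spectral norm, uniformly in the graph and in $\bP$. By Weyl's inequalities, a fixed precision preserves \eqref{eq:cond} and changes $\frac1n\tr\varphi(\bR_{\bP})$ by at most $c_3\varepsilon/3$. Since $n=O(\nu^3)$, the instance can be written down in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $\theta$ be as in Theorem~\ref{th:maxcut} and $\varepsilon=\theta/104$. Choose $w$ and $\nu_0$, and then $\Lambda$, so that the error in Lemma~\ref{lem:refl} is at most $\varepsilon$ for $\nu\ge\nu_0$. Smaller graphs are handled by enumeration. By Lemmas~\ref{lem:square}, \ref{lem:refl}, and~\ref{lem:real},
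\[
\bigg|\frac{\rho_\varphi^*}n-c_2-\frac{c_3}{52}\Big(48-\frac{8\,\mc}\nu\Big)\bigg|\le\frac{c_3\theta}{52}.
\]
Let $\delta=c_3\theta/104$. An estimate of $\rho_\varphi^*$ within $2\delta n$ then determines $\mc/\nu$ within $\theta/4$. If $c_2$ and $c_3$ are replaced by sufficiently accurate fixed rationals, the error remains below $\theta/3$. This decides the problem of Theorem~\ref{th:maxcut} and proves the first claim.

Now suppose that we are given a feasible rational $\bA$ with $\rho_\varphi(\bA)\le\rho_\varphi^*+\delta n$. Extending a basis of its row space gives, in polynomial time, a rational projector $\bP$ with $\rho_\varphi^*\le\tr\varphi(\bR_{\bP})\le\rho_\varphi(\bA)$. By \eqref{eq:cond}, the spectrum of $\bR_{\bP}$ lies in $[x_0/2,2x_0]$. Replacing $\varphi$ by a fixed rational polynomial within $\delta$ of it on this interval, we compute $\rho_\varphi^*$ within $2\delta n$. The second claim follows.
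\end{proof}

\paragraph{Optimal Design Criteria, a Special Case.} For centered jointly Gaussian $X$ and $Y$, the matrix $\bR_{\bP}$ is the posterior covariance of $X$ given $r$ linear features of $Y$. Choosing these features is thus a Bayesian design problem.

\begin{remark}[Kiefer's Criteria]\label{rem:kiefer}
Consider $\Phi_q(\bR)=(\frac1n\tr\bR^q)^{1/q}$ for real $q\ne0$, and $\Phi_0(\bR)=(\det\bR)^{1/n}$. Minimizing $\Phi_q$ corresponds to the loss $x^q/q$, or $\log x$ when $q=0$, and in all cases $\psi(x)=x^{1-q}$. Theorem~\ref{th:closed} applies exactly when $q\in\{1,0,-1\}$, which are the A-, D-, and T-criteria. For every other $q$, Theorem~\ref{th:hard} applies with $x_0=1$. On its instances the optimal $\Phi_q$ lies in $[\frac12,2]$, so approximating it within some constant factor greater than one is NP-hard. This includes Rao's criterion $q=2$.
\end{remark}

\subsection{Empirical Bayes Risk Minimization}
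Let the columns of $\bX\in\R^{n\times J}$ and $\bY\in\R^{m\times J}$ be paired samples. Under the empirical distribution, $\bR(\bA)=\frac1J(\bA\bY-\bX)(\bA\bY-\bX)^\top$. The loss $\varphi(x)=x^{p/2}$ therefore leads to reduced-rank regression in the Schatten $p$-norm,
\begin{equation}\label{eq:rrr}
\min_{\rank(\bA)\le r}\ \|\bA\bY-\bX\|_{S_p}.
\end{equation}

\begin{theorem}[Schatten Norm Dichotomy]\label{th:schatten}
For each $p\in(0,\infty)$ with $p\ne2$, there is $\varepsilon_p>0$ such that approximating the value of \eqref{eq:rrr} within the factor $1+\varepsilon_p$ is NP-hard, even for $\bY=[\,\bI\ \ \bzero\,]$. The same holds for \eqref{eq:general} in the Schatten $p$-norm.
\end{theorem}

The remaining cases $p=2$ and $p=\infty$ are the ones solved in \cite{sondermann,friedland} and \cite{sou}.

\begin{proof}
For $\varphi(x)=x^{p/2}$ we have $\psi(x)=\frac2px^{1-p/2}$ and $\psi'''(1)=1-p^2/4\ne0$. Take an instance from Theorem~\ref{th:hard} with $x_0=1$, and put $\bX=[\,\bC\ \ \bK\,]$ and $\bY=[\,\bI\ \ \bzero\,]$. Then $(\bA\bY-\bX)(\bA\bY-\bX)^\top$ equals the error matrix \eqref{eq:square} of that instance. The $p$th power of the value of \eqref{eq:rrr} is therefore $\rho_\varphi^*$, which is at most $2^{p/2}n$ by \eqref{eq:cond}. If $((1+\varepsilon_p)^p-1)2^{p/2}<\delta$, then a $(1+\varepsilon_p)$-approximation determines $\rho_\varphi^*$ within $\delta n$. Finally, \eqref{eq:rrr} is a special case of \eqref{eq:general}.
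\end{proof}

For \eqref{eq:rrr}, hardness cannot extend to all constant factors. In the next theorem $\bDel$ may be singular. We write $e_p(\bA)=(\tr\bR(\bA)^{p/2})^{1/p}$, which for empirical data is the objective of \eqref{eq:rrr} divided by $\sqrt J$, and $e_p^*$ for its least value over feasible maps.

\begin{theorem}[Closed-Form Approximations]\label{th:approx}
Let $0<p<\infty$ and $q=p/2$.
\begin{enumerate}
\item The map $\bA_1=(\bC)_r\bL_Y^\dagger$ satisfies $e_p(\bA_1)\le2^{|1/2-1/p|}e_p^*$.
\item Let $p\ge2$ and $\varepsilon>0$, and set
\[
\bTh=\big(\bDel^q+(\bGam_X-(\bGam_X)_r)^q\big)^{1/q}
\quad\text{and}\quad
\bM=(\bTh-\bDel+\varepsilon^2\bI)^{1/2}.
\]
Then $\bA_2=\bM(\bM^{-1}\bC)_r\bL_Y^\dagger$ satisfies $e_p(\bA_2)\le2^{1/p}e_p^*+\varepsilon n^{1/p}$.
\end{enumerate}
\end{theorem}

For every $p\ge2$, the better of the two maps is thus within $2^{1/4}<1.19$ of optimal, up to an arbitrarily small additive term. The first part extends the bound of \cite{boutsidis}. The second adapts the construction of \cite{sou}, replacing its scalar threshold by the matrix $\bTh$.

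\begin{proof}
Note that $e_p(\bA)^2=\|\bR(\bA)\|_{S_q}$. For the first part, let $a=\|\bDel\|_{S_q}$ and $b=\|\bC-(\bC)_r\|_{S_p}^2$. For feasible $\bA$, Weyl's inequalities give $\sigma_i(\bA\bL_Y-\bC)\ge\sigma_{i+r}(\bC)$. The last term of \eqref{eq:square} thus has $S_q$-norm at least $b$, with equality for $\bA_1$. By \eqref{eq:mccarthy}, both $e_p(\bA_1)^2$ and $(e_p^*)^2$ lie between $a+b$ and $(a^q+b^q)^{1/q}$. These two numbers are within a factor $2^{|1-1/q|}$ of each other, and taking square roots gives the claim.

For the second part, L\"owner--Heinz gives $\bTh\succeq\bDel$ and $\bTh\succeq\bGam_X-(\bGam_X)_r$. Hence $\bM$ is well defined and invertible, and
\[
\bC\bC^\top=\bGam_X-\bDel\preceq\bM^2+(\bGam_X)_r .
\]
Multiplying by $\bM^{-1}$ on both sides shows that $\sigma_{r+1}(\bM^{-1}\bC)\le1$. By \eqref{eq:square}, it follows that $\bR(\bA_2)\preceq\bDel+\bM^2=\bTh+\varepsilon^2\bI$. Every $\bR_{\bP}$ dominates $\bDel$ and differs from $\bGam_X$ by a matrix of rank at most $r$. Therefore $(e_p^*)^p\ge\tr\bDel^q$, and Weyl's inequalities give $(e_p^*)^p\ge\tr(\bGam_X-(\bGam_X)_r)^q$. Adding these bounds yields $\tr\bTh^q\le2(e_p^*)^p$. Thus $e_p(\bA_2)^2\le2^{1/q}(e_p^*)^2+\varepsilon^2n^{1/q}$, which implies the claim.
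\end{proof}

Table~\ref{tab:results} collects the results of this section.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Summary of results. ``Hard'' means NP-hard to approximate within some constant.}\label{tab:results}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Criterion}&\textbf{Solvable}&\textbf{Hard}&\textbf{Reference}\\\hline
Spectral risk $\tr\varphi(\bR)$&$(1/\varphi')'''\equiv0$&all other losses&Theorems~\ref{th:closed} and~\ref{th:hard}\\\hline
Kiefer's $\Phi_q$, $q\in\R$&$q\in\{-1,0,1\}$&all other $q$&Remark~\ref{rem:kiefer}\\\hline
Schatten $p$-norm&$p=2$ \cite{sondermann,friedland}, $p=\infty$ \cite{sou}&all other $p$&Theorem~\ref{th:schatten}\\\hline
\end{tabular}
\end{table}

\section{Illustrative Examples}\label{examples}
Both examples have $n=m=2$, $r=1$, and $\bL_Y=\bI$, and can be checked by hand.

\paragraph{A Binary Choice from Diagonal Data.} Let $p=4$, $\bC=\diag(1,2)$, and $\bDel=\diag(10,1)$. Write $\bI-\bP=\mathbf u\mathbf u^\top$ with $\mathbf u=(\cos\vartheta,\sin\vartheta)^\top$. Then
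\[
\tr\bR_{\bP}^2=101+2(10-6\sin^2\vartheta)+(1+3\sin^2\vartheta)^2=121+(3\sin^2\vartheta-1)^2 .
\]
There are exactly two optimal projectors, given by $\vartheta=\pm\arcsin(1/\sqrt3)$. Neither is diagonal, although all the data are. For the losses of Theorem~\ref{th:closed}, by contrast, diagonal data always admit a diagonal optimal projector.

\paragraph{Sharpness for the Squared-Error Solution.} Let $\bC=\diag(1,1+s)$ with $s>0$, so that $\bA_1$ keeps the second coordinate, and let $s\to0$. If $\bDel=\diag(1,0)$, then $e_p(\bA_1)=2^{1/2}$, while keeping the first coordinate gives $2^{1/p}$ in the limit. This is the example that \cite{kacham} credits to Moitra for the spectral norm. If $\bDel=\diag(0,1)$, the two values are exchanged. Hence the factor $2^{|1/2-1/p|}$ in Theorem~\ref{th:approx} cannot be improved for $\bA_1$ at any $p$.

\section{Discussion and Conclusions}\label{conclusion}
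We have determined which smooth spectral risks admit an efficiently computable optimal linear encoder-decoder, assuming $\mathrm{P}\ne\mathrm{NP}$. Completing the square as in \cite{delise} reduces every such risk to a problem over projectors, and the third derivative of $1/\varphi'$ then decides the outcome. If it vanishes identically, a truncated SVD is optimal. If it is nonzero at even one point, then data with spectrum near that point can encode Max-Cut with a constant gap. In particular, generalized rank-constrained approximation is tractable in exactly two Schatten norms.

Several questions remain. Our constants $\varepsilon_p$ are small and we have not estimated them, so the best achievable ratio lies somewhere between $1+\varepsilon_p$ and the bounds of Theorem~\ref{th:approx}. Our hard instances have a latent dimension that grows with $n$, and we make no claim about fixed $r$. Finally, the classification does not cover nonsmooth criteria such as the Ky Fan norms, and it would be interesting to extend it to all unitarily invariant norms.

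\end{document}
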